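\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dto}{\overset{d}{\to}}
\renewcommand{\epsilon}{\varepsilon}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{\bf Testing for Global Covariate Effects in Interaction Networks with Arbitrary Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
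Interactions in a dynamic network are often modelled by counting processes with a common baseline intensity. Kreiss, Mammen and Polonik proved that an $L^2$ statistic for testing a parametric baseline is asymptotically normal if the network is exchangeable, weakly dependent and without hubs, and if the parameters are estimated from independent data. We show that, after studentization, none of these conditions is needed outside a bounded number of bandwidth scales. The network only has to keep its total exposure of one order of magnitude. Edges, local covariates and global covariates may react to the past in any way. The errors of the normal approximation, measured through characteristic functions, are square summable across scales, and the exponent two is optimal. A bandwidth drawn from a slowly growing dyadic grid therefore gives a test with exact asymptotic level under arbitrary dependence. For a prescribed bandwidth we give two sufficient conditions, neither of which can be dropped. They yield the earlier theorem without sample splitting.
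\end{abstract}

\section{Introduction}

Many network data sets are lists of time-stamped events between pairs of actors, such as messages between users or bicycle rides between stations. Following Butts (2008) and Perry and Wolfe (2013), one attaches a counting process to each pair and lets its intensity depend on covariates. Some covariates describe the pair. Others, like the weather, are shared by everybody. In the model
$$\lambda_{n,ij}(t)=C_{n,ij}(t)\,\alpha_0(t)\,\Psi(X_{n,ij}(t);\beta_0),$$
where $C_{n,ij}$ indicates the presence of an edge, the shared covariates $Z(t)$ act through the baseline $\alpha_0$. The question is whether they explain it, that is, whether $\alpha_0(t)=\alpha(Z(t);\theta_0)$ for some $\theta_0$.

Kreiss, Mammen and Polonik (2024), henceforth KMP, compare a kernel estimator of $\alpha_0$ with a smoothed parametric fit, in the manner of H\"ardle and Mammen (1993). Their Theorem 3.1 gives a normal limit for the squared distance. It assumes vertex exchangeability, a uniform law of large numbers with a rate, weak correlations, conditional moment bounds, the momentary-$m$-dependence of Kreiss (2021), and a restriction on hubs. It also needs global covariates that are known at time zero and estimators from an independent sample. KMP conjecture that this independence can be replaced by a stochastic expansion of the estimators. Later work includes the estimation of global effects by Lembo et al.\ (2024), the residual tests of Boschi and Wit (2024), and the distribution-free tests of Can et al.\ (2026), who assume that the normalized intensity has a deterministic limit. We know of no extension of the theorem of KMP to networks with unrestricted dependence.

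Such networks are not exotic. One announcement can change the behaviour of all users of a platform, and an operator may open connections in response to recent traffic. Then no law of large numbers holds, and the variance of the statistic is random and depends on the statistic itself. Studentization does not repair this in general. For any given bandwidth we construct a network on which the studentized test exceeds every nominal level.

Our main result is that one network can do this at only a few bandwidths. For every $\epsilon>0$, the bandwidths at which the normal approximation errs by more than $\epsilon$ lie in a number of dyadic intervals that is bounded in $n$, whereas the number of available intervals diverges. This requires no dependence assumption, no law of large numbers, no sample splitting and no expansion of the estimators. We also find the exact order of the exceptional set. If errors are measured through characteristic functions, at most a constant times $\epsilon^{-2}$ well separated scales can be exceptional, and this order is attained. A second theorem treats a prescribed bandwidth. It contains the theorem of KMP and proves their conjecture.

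Several ingredients of the proof are known. The martingale form of a degenerate $U$-statistic is from Hall (1984), the studentization is of the type used by Zheng (1996), and our first decomposition follows KMP. Wang and Phillips (2012) studentize a kernel statistic with random variance for a specific class of non-stationary regressors. The idea that nearly orthogonal variables decouple from any given variable goes back to R\'enyi (1958). Geometric bandwidth grids are familiar from adaptive testing (Horowitz and Spokoiny, 2001). There they serve to gain power, while here they secure the level.

Section \ref{sec:model} defines the model and the statistic. Section \ref{sec:main} contains the results, the assumptions and the main steps of the proofs. Section \ref{sec:ex} shows by examples that the results are sharp, and Section \ref{sec:concl} concludes. The supplementary Sections \ref{sec:kmp} and \ref{sec:proofs} derive the theorem of KMP and supply the remaining proofs.

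\section{Model Specification and Test Strategy}\label{sec:model}

For each $n$ let $(\cF^n_t)_{t\in[0,T]}$ be a filtration satisfying the usual conditions, and put $\cF^n_t=\cF^n_0$ for $t<0$. The processes $N_{n,ij}$, indexed by directed or undirected pairs of $n$ actors, form a multivariate counting process with the intensities $\lambda_{n,ij}$ above. The edge indicators $C_{n,ij}$, the local covariates $X_{n,ij}$ and the global covariates $Z$ are predictable and observed. The link functions $\Psi\ge0$ and $\alpha$ are known, and $\beta_0\in\IR^q$, $\theta_0\in\IR^{q'}$. All these objects, and the predictable baseline $\alpha_0$, may depend on $n$. Write $\alpha(\theta,t):=\alpha(Z(t);\theta)$ and
$$N_n:=\sum_{i,j}N_{n,ij},\qquad Y_n(t;\beta):=\sum_{i,j}C_{n,ij}(t)\Psi(X_{n,ij}(t);\beta),\qquad Y_n:=Y_n(\cdot;\beta_0).$$
We call $Y_n$ the \emph{exposure}. The process $M_n(t):=N_n(t)-\int_0^t\alpha_0Y_n\,ds$ is a local martingale. The null hypothesis is $H_0:\alpha_0=\alpha(\theta_0,\cdot)$.

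Let $\tilde\beta_n$ and $\hat\theta_n$ be estimators, for example the partial and the full likelihood estimator, and put $\hat Y_n:=Y_n(\cdot;\tilde\beta_n)$. For a kernel $K$, a weight $w$ and a signed measure or function $\mu$ on $[0,T]$, define
\begin{gather*}
K_{h,t}(s):=\frac1hK\Big(\frac{s-t}h\Big),\qquad \cK_h\mu(t):=\int_0^TK_{h,t}(s)\,\mu(ds),\\
F_h(r,s):=\int_0^TK_{h,t}(r)K_{h,t}(s)w(t)\,dt .
\end{gather*}
We write $\|\cdot\|_w$ and $(\cdot,\cdot)_w$ for the norm and inner product of $L^2(w\,dt)$, and $\|\cdot\|_p$ for Lebesgue norms. Integrals without limits over time run over $[0,T]$. The statistic of KMP and its target are
$$T_n(h):=\big\|\cK_h(dN_n/\hat Y_n)-\cK_h\alpha(\hat\theta_n,\cdot)\big\|_w^2,\qquad D_n(h):=\big\|\cK_h\big(\alpha_0-\alpha(\hat\theta_n,\cdot)\big)\big\|_w^2 .$$
Let $t_1,t_2,\dots$ be the jump times of $N_n$. We centre and scale by
$$\hat A_n(h):=\sum_k\frac{F_h(t_k,t_k)}{\hat Y_n(t_k)^2},\qquad \hat\sigma_n(h)^2:=2\sum_{k\ne l}\frac{F_h(t_k,t_l)^2}{\hat Y_n(t_k)^2\hat Y_n(t_l)^2},$$
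and obtain
$$S_n(h):=\frac{T_n(h)-\hat A_n(h)}{\hat\sigma_n(h)},\qquad S^*_n(h):=S_n(h)-\frac{D_n(h)}{\hat\sigma_n(h)} .$$
Fractions with denominator zero are set to zero. The test rejects for large values of $S_n$, and $S_n^*$ describes its behaviour under alternatives.

\section{Main Results}\label{sec:main}

The assumptions named in the following statements are given in Section \ref{sec:ass}.

\subsection{Main Result}

Two deterministic sequences enter. The effective sample size $\nu_n\to\infty$ is the order of the exposure; KMP denote it by $N$. The sequence $r_n\to0$, with $r_n\ge\nu_n^{-1/2}$, bounds the deviation from $H_0$. Put $\bar h_n:=(\nu_nr_n^2)^{-1}\le1$. By the \emph{null case} we mean that $H_0$ holds and $r_n=\nu_n^{-1/2}$, so that $\bar h_n=1$.

A bandwidth sequence is \emph{admissible} if $\nu_nh_n\to\infty$ and $h_n/\bar h_n\to0$. Admissible sequences $h_{n,1},\dots,h_{n,m}$ are \emph{separated} if $h_{n,j+1}/h_{n,j}\to0$ for all $j<m$. With $\Phi$ the standard normal distribution function, we measure the error of the normal approximation by
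$$d_n(h):=\sup_x\big|\IP(S_n^*(h)\le x)-\Phi(x)\big|,\qquad e_n(h,a):=\sup_{|x|\le a}\big|\IE e^{ixS_n^*(h)}-e^{-x^2/2}\big| .$$

\begin{theorem}\label{thm:main}
Let (KW), (M), (E) and (P) hold.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is $m(\epsilon)<\infty$ such that, for all $n$, the set
$$\{h\in[\nu_n^{-1},\bar h_n]:\ d_n(h)>\epsilon\}$$
meets at most $m(\epsilon)$ of the intervals $(2^{-k-1},2^{-k}]$, $k\ge0$.
\item[(b)] If (Q) holds as well, then for every $a>0$ there is $C_a<\infty$ such that, for every $m$ and all separated sequences $h_{n,1},\dots,h_{n,m}$,
\begin{equation}\label{eq:l2}
\limsup_{n\to\infty}\ \sum_{j=1}^m e_n(h_{n,j},a)^2\le C_a .
\end{equation}
The constant depends only on $a,T,K,w,C_0,\|L_\alpha\|_2$ and $R$.
\end{enumerate}
In the null case both statements also hold with $S_n$ in place of $S_n^*$.
\end{theorem}

\begin{remark}
By \eqref{eq:l2}, at most $C_a\epsilon^{-2}$ separated scales can have an error $e_n$ of size $\epsilon$. Proposition \ref{prop:ex1} gives, for each $m$, a network with errors of order $m^{-1/2}$ at $m$ prescribed scales. So exceptional scales exist, and the exponent two cannot be lowered. Note also that admissibility allows all deviations with $r_n=o((\nu_nh_n)^{-1/2})$, with no smoothness. KMP consider differentiable deviations of the smaller order $\nu_n^{-1/2}h_n^{-1/4}$.
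\end{remark}

The exceptional scales are unknown, but they are easy to avoid. Let $\cH_n:=\{2^{-k}h_n:0\le k<k_n\}$, where $k_n\to\infty$ arbitrarily slowly and both $h_n$ and $2^{-k_n}h_n$ are admissible. Let $h_n^*$ be uniform on $\cH_n$ and independent of the data, and write $z_\tau:=\Phi^{-1}(1-\tau)$.

\begin{corollary}\label{cor:test}
Under (KW), (M), (E) and (P), we have $S_n^*(h_n^*)\dto\cN(0,1)$. In the null case, for $\tau\in(0,1)$,
\begin{enumerate}
\item[(a)] the test that rejects if $S_n(h_n^*)>z_\tau$ has asymptotic level exactly $\tau$;
\item[(b)] the non-randomized test that rejects if $S_n(h)>z_{\tau/2}$ for at least half of the $h\in\cH_n$ has asymptotic level at most $\tau$.
\end{enumerate}
Under alternatives with $\min_{h\in\cH_n}\nu_n\sqrt h\,D_n(h)\to\infty$ in probability, the power of both tests tends to one.
\end{corollary}

The rule in (b) is due to R\"uger (1978). The power condition is the usual one for a single bandwidth, imposed over a window whose relative width $2^{k_n}$ may grow as slowly as we like. For a bandwidth fixed in advance we have the following.

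\begin{theorem}\label{thm:fixed}
Let (KW), (M), (E) and (P) hold, and let $h_n$ be admissible and satisfy (NF) and (SV). Then $S_n^*(h_n)\dto\cN(0,1)$. In the null case also $S_n(h_n)\dto\cN(0,1)$.
\end{theorem}

Section \ref{sec:kmp} shows that this contains Theorem 3.1 of KMP.

\subsection{Assumptions}\label{sec:ass}

\textbf{Assumption (KW):} (Kernel, Weight)\\
\emph{The kernel $K\ge0$ is bounded, symmetric, supported on $[-1,1]$ and has integral one. The weight $w\ge0$ is bounded and measurable, with compact support in $(0,T)$.}

\textbf{Assumption (M):} (Model for the Baseline)\\
\emph{There are a constant $C_0$ and a fixed $L_\alpha\in L^2[0,T]$ such that $0\le\alpha_0\le C_0$, $\int w\alpha_0\ge1/C_0$, and
$$|\alpha(\theta,t)-\alpha(\theta',t)|\le L_\alpha(t)|\theta-\theta'|$$
for $\theta,\theta'$ within distance $1/C_0$ of $\theta_0$. The deviation $\delta_n:=\alpha_0-\alpha(\theta_0,\cdot)$ is $\cF_0^n$-measurable, and $\|\delta_n\|_2\le C_0r_n$.}

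\textbf{Assumption (E):} (Order of the Exposure)\\
\emph{There is a predictable process $\Lambda_n$ with $|Y_n(t;\beta)-Y_n(t;\beta')|\le\Lambda_n(t)|\beta-\beta'|$ for $\beta,\beta'$ within distance $1/C_0$ of $\beta_0$. The events
$$\Omega_{n,R}:=\big\{R^{-1}\nu_n\le Y_n(t)\le R\nu_n\text{ and }\Lambda_n(t)\le R\nu_n\text{ for all }t\in[0,T]\big\}$$
satisfy $\lim_{R\to\infty}\liminf_{n}\IP(\Omega_{n,R})=1$.}

This is the only assumption on the network in Theorem \ref{thm:main}(a). For the Cox link with bounded covariates it says that the number of edges stays of order $\nu_n$. The ratio $Y_n/\nu_n$ need not converge, and it may oscillate arbitrarily fast.

\textbf{Assumption (P):} (Parametric Estimation)\\
\emph{We have $\hat u:=\sqrt{\nu_n}(\tilde\beta_n-\beta_0)=O_P(1)$, and one of the following holds.
\begin{enumerate}
\item[(i)] $\hat u':=\sqrt{\nu_n}(\hat\theta_n-\theta_0)=O_P(1)$.
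\item[(ii)] The process $Z$ is $\cF_0^n$-measurable and $\hat\theta_n-\theta_0=O_P(r_n)$. In this case put $\hat u':=0$.
\end{enumerate}}

The estimators may use the same data as the test. Case (i) allows random global covariates. Case (ii) allows for the bias that an alternative induces in $\hat\theta_n$.

\textbf{Assumption (Q):} (Quantitative Version)\\
\emph{There is $R\ge1$ with $\IP(\Omega_{n,R})\to1$ and $\IE(|\hat u|^2+|\hat u'|^2)\le R$.}

The last two assumptions are used only for Theorem \ref{thm:fixed}. We define
\begin{align*}
v_n&:=\nu_n\alpha_0/Y_n, & B_n(h)&:=2h\iint F_h(r,s)^2v_n(r)v_n(s)\,dr\,ds,\\
\ell_{n,u}&:=\sqrt{\nu_n}\Big(\frac{Y_n(\cdot;\beta_0+u/\sqrt{\nu_n})}{Y_n}-1\Big), & \eta_{n,u}&:=\sqrt{\nu_n}\big(\alpha(\theta_0+u/\sqrt{\nu_n},\cdot)-\alpha(\theta_0,\cdot)\big).
\end{align*}
Processes are extended by zero outside $[0,T]$, and $\cA_bg(t):=b^{-1}\int_{t-b}^tg(s)\,ds$. A sequence of measurable processes $g_n$ with $\|g_n\|_2=O_P(1)$ is \emph{free of feedback at $h_n$} if the following holds. For every $\epsilon\in(0,1)$ there are measurable processes $\tilde g_n$ such that $\tilde g_n(t)$ is $\cF^n_{t-2h_n}$-measurable and $\int_0^T(\cA_{\epsilon h_n}g_n-\tilde g_n)^2dt=o_P(1)$.

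\textbf{Assumption (NF):} (No Feedback at the Bandwidth Scale)\\
\emph{The sequences $v_n$, $\alpha_0\ell_{n,u}$ and $\eta_{n,u'}$ are free of feedback at $h_n$, for all fixed $u,u'$.}

\textbf{Assumption (SV):} (Stable Variance)\\
\emph{There are $\cF_0^n$-measurable variables $B_n^0$ with $B_n(h_n)-B_n^0=o_P(1)$.}

Both hold, for example, if the processes in (NF) are $o_P(1)$-close in $L^2$ to $\cF_0^n$-measurable ones. No rate is required.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf}

We drop the index $n$ where possible. Let $d\xi:=\sqrt\nu\,dM/Y$, so that $d\langle\xi\rangle=v\,dt$, and put
\begin{gather*}
k_{h,r}(s):=\sqrt h\,F_h(r,s)\Ind(s<r),\qquad H_h(r):=\int k_{h,r}\,d\xi,\qquad U_h(t):=2\int_0^tH_h\,d\xi,\\
b_{h,h'}(r):=\int k_{h,r}k_{h',r}\,v\,ds,\qquad P_{h,h'}:=H_hH_{h'}-b_{h,h'},\qquad \hat g:=\alpha_0\ell_{\hat u}+\eta_{\hat u'} .
\end{gather*}
The process $H_h$ is adapted and left-continuous, and $B(h)=4\int b_{h,h}v$. For admissible $h$, Lemma \ref{lem:exp} gives
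\begin{equation}\label{eq:exp}
S^*(h)=\frac{U_h(T)-2\Gamma_h}{\sqrt{B(h)}}+o_P(1),\qquad \Gamma_h:=\int H_h\hat g\,dt .
\end{equation}
Three things can spoil normality. The estimation term $\Gamma_h$ may not vanish. The difference
$$\Theta_h:=\langle U_h\rangle_T-B(h)=4\int P_{h,h}v\,dt$$
may not vanish. Finally, $B(h)$ may depend on $U_h$. We show that all three effects are square summable across scales.

\emph{Proof of (b).} By Section \ref{sec:pre} we may assume that the inequalities defining $\Omega_{n,R}$ hold surely. We replace the subscript $h_{n,j}$ by $j$. Constants $C$ do not depend on $m$, while $o(1)$ terms may.

\emph{Step 1: a Bessel inequality.} Let $Q_j=H_j$ for all $j$, or $Q_j=P_{j,j}$ for all $j$. For $j<k$, the bound \eqref{eq:shift} shows that $Q_j$ is free of feedback at $h_k$, with approximant $Q_j(t-2h_k)$. Lemma \ref{lem:dec} gives $\int Q_jQ_k\to0$ in probability, and by \eqref{eq:mom} also in mean. Let $g$ be any random function, $s_j$ the sign of $\int Q_jg$, and $c\in\IR^m$ a unit vector. Then
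$$\sum_jc_j\IE\Big|\int Q_jg\Big|=\IE\int g\sum_jc_js_jQ_j\le\big(\IE\|g\|_2^2\big)^{1/2}\Big(\sum_jc_j^2\IE\|Q_j\|_2^2+\sum_{j\ne k}\IE\Big|\int Q_jQ_k\Big|\Big)^{1/2}.$$
The last factor is at most $C+o(1)$. We have $\IE\|\hat g\|_2^2\le C$ by (Q), and $v\le C$. Taking $g=\hat g$ and $g=v$, and then the supremum over $c$, we obtain
\begin{equation}\label{eq:bessel}
\sum_j(\IE|\Gamma_j|)^2+\sum_j(\IE|\Theta_j|)^2\le C+o(1).
\end{equation}

\emph{Step 2: passage to a limit.} Let $U_n:=(U_1,\dots,U_m)$ and let $V_n$ be its matrix of predictable covariations. Its entries are $4\int_0^tH_jH_kv$. By \eqref{eq:mom} and the Cauchy--Schwarz inequality their $\frac12$-H\"older constants are $O_P(1)$. Hence $V_n$ is tight in the space of continuous functions, and $U_n$ is tight by (F4) of Section \ref{sec:pre}. Moreover,
\begin{equation}\label{eq:jumps}
\IE\sum_{t\le T}|\Delta U_j(t)|^4=16\,\IE\int H_j^4\,\nu^2Y^{-3}\alpha_0\,dt=O(\nu^{-1}).
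\end{equation}
So all limits are continuous, and $\IE U_j(T)^4=O(1)$ by the Burkholder--Davis--Gundy inequality.

Choose a subsequence along which the upper limit in \eqref{eq:l2} is attained and $(U_n,V_n,(B(h_j),\Gamma_j)_j)$ converges in distribution. Denote the limit by $(U,V,(B_j,\Gamma_j)_j)$. By uniform integrability, $U$ and $UU^\top-V$ are martingales in the filtration generated by $(U,V)$. Thus $V=\langle U\rangle$.

Fix $s<t$ and $c\in\IR^m$. The deterministic function $\Ind_{[s,t]}$ is free of feedback at every scale. Lemma \ref{lem:dec} and the bound $|b_{j,k}|\le C\sqrt{h_k/h_j}$ for $j\le k$ give
\begin{align*}
c^\top(V_n(t)-V_n(s))c&\le C\int_s^t\Big(\sum_jc_jH_j\Big)^2dr=C\sum_{j,k}c_jc_k\int_s^tb_{j,k}\,dr+o_P(1)\\
&\le C|c|^2(t-s)+o_P(1).
\end{align*}
The limit therefore satisfies $c^\top(V(t)-V(s))c\le C|c|^2(t-s)$ almost surely, and by continuity this holds simultaneously for all $c,s,t$. By Lemma \ref{lem:var}, $1/C\le B_j\le C$ and $\sum_j|B_{j+1}-B_j|\le C$. By Fatou's lemma, \eqref{eq:bessel} holds for the limits $\Gamma_j$ and $\Theta_j=V_{jj}(T)-B_j$.

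\emph{Step 3: conclusion.} By \eqref{eq:exp}, $S^*(h_j)\dto S_j:=(U_j(T)-2\Gamma_j)/\sqrt{B_j}$ along the subsequence, and the characteristic functions converge uniformly on $[-a,a]$. For $|x_j|\le a$ put
$$W_j:=\exp\Big(\frac{ix_jU_j(T)}{\sqrt{B_j}}+\frac{x_j^2V_{jj}(T)}{2B_j}\Big).$$
Then
$$e^{ix_jS_j}=e^{-x_j^2/2}\,W_j\exp\Big(-\frac{2ix_j\Gamma_j}{\sqrt{B_j}}-\frac{x_j^2\Theta_j}{2B_j}\Big).$$
Since $W_j$, $\Theta_j$ and $1/B_j$ are bounded,
$$\big|\IE e^{ix_jS_j}-e^{-x_j^2/2}\big|\le|\IE W_j-1|+C_a\big(\IE|\Gamma_j|+\IE|\Theta_j|\big).$$
Proposition \ref{prop:dim} shows that $\sum_j|\IE W_j-1|^2\le C_a$. Together with \eqref{eq:bessel} this proves (b).

\emph{Proof of (a).} For each $n$ only finitely many dyadic intervals meet $[\nu_n^{-1},\bar h_n]$. So if (a) fails, there are $\epsilon>0$ and a subsequence along which the exceptional set meets $m_n\to\infty$ intervals. Localize at level $R$ as in Section \ref{sec:pre}. Replace $\tilde\beta_n$ by $\beta_0$ if $|\hat u|^2>R/2$, and $\hat\theta_n$ by $\theta_0$ if $|\hat u'|^2>R/2$. For large $R$ and $n$ these changes occur with probability at most $\epsilon/2$. The new model satisfies (Q), and in it $d_n(h)>\epsilon/2$ for all the exceptional $h$.

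By the theorems of L\'evy and P\'olya, there are $a,\epsilon'>0$ such that any law at Kolmogorov distance more than $\epsilon/2$ from $\Phi$ has characteristic function at distance more than $\epsilon'$ from $e^{-x^2/2}$ on $[-a,a]$. Pick one exceptional bandwidth from each of the $m_n$ intervals and arrange them in decreasing order. For fixed $m$, those of rank $\lfloor jm_n/(m+1)\rfloor$, $j=1,\dots,m$, are admissible and separated. Part (b), applied along the subsequence, gives $m\epsilon'^2\le C_a$ for every $m$. This is a contradiction.

In the null case $\nu\sqrt h\,D(h)=O_P(\sqrt h)$, so $S(h)-S^*(h)=o_P(1)$ for admissible $h$ by Lemma \ref{lem:exp}. Thus \eqref{eq:exp}, and with it the whole proof, applies to $S$. \hfill$\square$

\subsection{Proofs of Corollary \ref{cor:test} and Theorem \ref{thm:fixed}}

\begin{proof}[Proof of Corollary \ref{cor:test}]
Each dyadic interval contains at most one point of $\cH_n$. Hence the average of $d_n$ over $\cH_n$ is at most $\epsilon+m(\epsilon)/k_n$ for every $\epsilon>0$. This gives the normal limit and (a). By Markov's inequality, the test in (b) rejects with probability at most $2\IP(S_n(h_n^*)>z_{\tau/2})\to\tau$.

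Lemma \ref{lem:exp} applies to every deterministic sequence chosen from $\cH_n$, so $\nu_n\sqrt{h_n^*}\hat\sigma_n(h_n^*)$ and its inverse are $O_P(1)$. Under the stated alternatives it follows that $S_n(h_n^*)\to\infty$ in probability. The test in (b) accepts with probability at most $2\IP(S_n(h_n^*)\le z_{\tau/2})\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Localize at level $R=\nu_n$. This changes the data with vanishing probability and makes $U_h$ a square integrable martingale. By (NF) and Lemma \ref{lem:dec}, we have $\Theta_h=o_P(1)$ and $\int H_h(\alpha_0\ell_u+\eta_{u'})=o_P(1)$ for fixed $u,u'$. The latter integral is Lipschitz in $(u,u')$ with constant $O_P(1)$, so $\Gamma_h=o_P(1)$ by (F7).

We may assume $B_n^0\ge1/\nu_n$. By (SV), the martingale $U_h/\sqrt{B_n^0}$ has terminal predictable variation $1+o_P(1)$. The compensator of the sum of fourth powers of its jumps is $O_P(1/\nu)$, as in \eqref{eq:jumps}. Now (F2) and \eqref{eq:exp} give the claim. The null case follows as above.
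\end{proof}

\section{Examples}\label{sec:ex}

In both examples $\alpha_0\equiv1$, $\alpha(\theta,t)=\theta$ and $\hat\theta_n=N_n(T)/\int\hat Y_n$. Thus we are in the null case, and we use (P)(ii). We take $\nu$ to be an even integer with $2\nu\le\binom n2$. Edges are placed uniformly at random, so the networks are vertex exchangeable. Put $\kappa:=K\star K$.

The first network opens additional edges in response to past events.

\begin{proposition}\label{prop:ex1}
For every $m$ and all separated $h_{n,1},\dots,h_{n,m}$ there is a network satisfying (M), (E), (P), (Q) with constants independent of $m$, and (NF) at every admissible bandwidth, such that for all $k\le m$
$$\lim_n\IP\big(S_n(h_{n,k})>z_\tau\big)>\tau\qquad\text{for all }\tau\in(0,1),$$
and
$$\liminf_nd_n(h_{n,k})\ge\frac1{40\sqrt m},\qquad\liminf_ne_n(h_{n,k},a)\ge\frac{c_a}{\sqrt m},$$
where $c_a>0$ depends only on $a$.
\end{proposition}

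\begin{proof}
Let $\Psi\equiv1$ and $\tilde\beta_n=\beta_0$, so that $\hat g=0$. Choose $t^*$ with $\int_0^{t^*}w^2=\int_{t^*}^Tw^2$, and put $\sigma^2:=2\|\kappa\|_2^2\int_0^{t^*}w^2$. The network has $\nu$ edges on $[0,t^*]$ and $y\nu$ edges afterwards, where
$$y:=1+\Ind\Big(\sum_jU_j(t^*)\ge0\Big).$$
Then (Q) holds with $R=2$. A bounded adapted process that is constant on $[0,t^*]$ and on $(t^*,T]$ is free of feedback at every $h\to0$, with approximant $g(t-2h)$. This gives (NF).

By Lemma \ref{lem:dec} and \eqref{eq:bapprox}, the $m+1$ martingales $U_j(\cdot\wedge t^*)$, $j\le m$, and $y\,(U_k-U_k(\cdot\wedge t^*))$ have a terminal covariation matrix that tends to $\sigma^2$ times the identity. Also $B(h_k)=\sigma^2(1+y^{-2})+o(1)$. By (F2), \eqref{eq:jumps} and \eqref{eq:exp}, both $S_n(h_k)$ and $S_n^*(h_k)$ converge in distribution to
$$S:=\frac{G_k+G'/y}{\sqrt{1+y^{-2}}},\qquad y=1+\Ind(\bar G\ge0),\qquad \bar G:=m^{-1/2}\sum_jG_j,$$
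where $G_1,\dots,G_m,G'$ are independent standard normal variables.

On $\{\bar G\ge0\}$, $S$ agrees with a standard normal variable that has correlation $\rho_+=2/\sqrt{5m}$ with $\bar G$. On the complement it agrees with one that has correlation $\rho_-=1/\sqrt{2m}$. Put $\psi_f(\rho):=\IE[f(G)\Ind(\bar G\ge0)]$, where $(G,\bar G)$ is standard bivariate normal with correlation $\rho$. Then, for bounded $f$,
$$\IE f(S)-\int f\,d\Phi=\psi_f(\rho_+)-\psi_f(\rho_-).$$
For $f=\Ind_{(x,\infty)}$, the derivative $\psi_f'(\rho)$ is the bivariate normal density at $(x,0)$. It is positive, and at least $1/(2\pi)$ for $x=0$. For $f=\sin(x\,\cdot)$, the derivative is $x(2\pi)^{-1/2}e^{-x^2(1-\rho^2)/2}$. Since $\rho_+-\rho_->0.18/\sqrt m$, all claims follow.
\end{proof}

In particular, (SV) cannot be dropped from Theorem \ref{thm:fixed}. The second network shows that (NF) cannot be dropped either. Its exposure is constant, so the failure is not due to a missing law of large numbers for $Y_n$.

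\begin{proposition}\label{prop:ex2}
For every admissible $h_n$ there is a Cox model with $Y_n\equiv\nu$ that satisfies (M), (E), (P) and (SV), with $\tilde\beta_n$ the partial likelihood estimator, such that
$$S_n(h_n)\dto\cN\Big(0,\ 1+\frac{2(\int w)^2}{\pi T\int w^2}\Big).$$
\end{proposition}

\begin{proof}
Take $\nu$ permanent edges, $\Psi(x;\beta)=e^{\beta x}$ and $\beta_0=0$. On these edges the $N_{n,ij}$ are independent unit-rate Poisson processes. Let $X_{n,ij}(t):=\zeta_{ij}+\operatorname{sgn}H_h(t)$, where $\zeta_{ij}=1$ on half of the edges and $\zeta_{ij}=-1$ on the others. Then $Y(t;\beta)=\nu\cosh(\beta)\,e^{\beta\operatorname{sgn}H_h(t)}$, and the partial likelihood is maximized at
$$\tanh\tilde\beta_n=\sum\zeta_{ij}N_{n,ij}(T)\big/N_n(T).$$
Given the path of $N_n$, the values of $\zeta$ attached to the events are independent symmetric signs. So $\hat u$ is asymptotically $\cN(0,1/T)$ and asymptotically independent of $U_h(T)$.

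We have $\Gamma_h=\hat u\int|H_h|+o_P(1)$. The process $H_h$ is $2h$-dependent, so $\int|H_h|$ has variance $O(h)$. By (F2) and \eqref{eq:mom}, applied along an arbitrary sequence of points $r$, we get $\IE|H_h(r)|-(2b_{h,h}(r)/\pi)^{1/2}\to0$ uniformly in $r$. Then \eqref{eq:bapprox} gives $\int|H_h|\to\pi^{-1/2}\|\kappa\|_2\int w$ in probability. Finally $v\equiv1$, so $B(h)\to2\|\kappa\|_2^2\int w^2$, and $U_h(T)/\sqrt{B(h)}\dto\cN(0,1)$ by Lemma \ref{lem:dec} and (F2). Insert this in \eqref{eq:exp}.
\end{proof}

\section{Conclusion}\label{sec:concl}

The studentized $L^2$ test for the baseline is valid on every network whose exposure keeps one order of magnitude, except at a bounded number of bandwidth scales. Dependence assumptions are needed only to exclude that one particular bandwidth is exceptional. Drawing the bandwidth at random, or letting several bandwidths vote, removes this need.

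Our results are asymptotic, and we have not studied how many bandwidths are needed in finite samples. The order $\epsilon^{-2}$ is shown to be exact for characteristic functions and separated scales. For the Kolmogorov distance we have the same lower bound, but only finiteness as an upper bound. The question of KMP about a suitable resampling scheme is not addressed here.

\begin{center}\textbf{\Large Supplement}\end{center}

\section{Relation to Kreiss, Mammen and Polonik (2024)}\label{sec:kmp}

Put $\nu=N$ and $\bar y_n=\gamma\pi\mu_n(\cdot;\beta_0)$ in the notation of KMP. Their assumptions then imply the following conditions; the labels in brackets are theirs. As their proof does, we read the continuity of $\mu_n$ as uniform in $n$, and we take $\int w\alpha_0$ to be bounded away from zero. If $\theta_0$ is a boundary point, we extend $\alpha$ to a Lipschitz function of $\theta$.

\begin{enumerate}
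\item[(K1)] [(KBW), (C)] We have (KW), $h\to0$ and $\log n/(\nu h)\to0$. The link $\Psi$ is Lipschitz in $\beta$ uniformly in $x$. Neither $Z$ nor $\alpha(\theta_0,\cdot)$ depends on $n$, and $Z$ is known at time zero. Assumption (M) holds with $r_n=c_n:=(\nu\sqrt h)^{-1/2}$ and $\delta_n=c_n\Delta_n$, where $\sup_n\|\Delta_n\|_\infty<\infty$.
\item[(K2)] [(SP), (B), (LL)] The functions $\bar y_n$ are deterministic, equicontinuous, and bounded away from zero and infinity. Moreover $\|Y_n/\nu-\bar y_n\|_\infty=O_P(\sqrt{\log n/\nu})$.
\item[(K3)] [(VX), first term of (WC)] $\IE\sum_{i,j}\sup_tC_{n,ij}(t)=O(\nu)$.
\item[(K4)] [(mDep), (NH)] For each $t_0\in[0,T-6h]$ and each pair $ij$ there is a random set $\mathcal I$ of pairs, of which at most a fixed number $n_{\rm hub}$ are edges at some time in $[t_0,t_0+6h]$. Given $\cF^n_{t_0}$, the process $(C_{n,ij},X_{n,ij})$ on this interval is independent of $\big((C_{n,kl},X_{n,kl})\Ind(kl\notin\mathcal I)\big)_{kl}$ on this interval.
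\end{enumerate}

The next statement is the conclusion of Theorem 3.1 of KMP.

\begin{corollary}
Assume (K1)--(K4). Let $\tilde\beta_n$ and $\hat\theta_n$ be any $\sqrt\nu$-consistent estimators, possibly computed from the same data as the test. Then
$$\frac{\nu\sqrt h}{\sqrt{B^\circ_n}}\Big(T_n(h)-\frac{A^\circ_n}{\nu h}-\|\cK_h(c_n\Delta_n)\|_w^2\Big)\dto\cN(0,1),$$
where
$$A_n^\circ:=\frac h\nu\int\frac{F_h(r,r)}{\bar y_n(r)^2}\,dN_n(r),\qquad B_n^\circ:=2\|K\star K\|_2^2\int\Big(\frac{w\alpha_0}{\bar y_n}\Big)^2dt .$$
\end{corollary}

\begin{proof}
Assumption (E) follows from (K1)--(K3), with $\Lambda_n$ a multiple of the number of edges. The bandwidth is admissible, since $\bar h_n=\sqrt h$. Put $\bar v:=\alpha_0/\bar y_n$. Then $\|v-\bar v\|_\infty=o_P(1)$, and \eqref{eq:bapprox} gives $B(h)=B_n^\circ+o_P(1)$. Hence (SV) holds, and $v$ is free of feedback. So is $\eta_{u'}$, which is $\cF_0^n$-measurable.

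It remains to consider $\alpha_0\ell_u=vW$, where $W=\nu^{-1}\sum_{i,j}\chi_{ij}$ and
$$\chi_{ij}:=C_{n,ij}\sqrt\nu\,\big(\Psi(X_{n,ij};\beta_0+u/\sqrt\nu)-\Psi(X_{n,ij};\beta_0)\big),\qquad|\chi_{ij}|\le C_uC_{n,ij}.$$
For $s\in[t_0,t_0+6h]$, condition (K4) gives
$$\mathrm{Cov}\Big(\chi_{ij}(s),\sum_{kl}\chi_{kl}(s)\,\Big|\,\cF^n_{t_0}\Big)=\mathrm{Cov}\Big(\chi_{ij}(s),\sum_{kl\in\mathcal I}\chi_{kl}(s)\,\Big|\,\cF^n_{t_0}\Big)\le2C_u^2n_{\rm hub}\,\IE\big(C_{n,ij}(s)\,\big|\,\cF^n_{t_0}\big).$$
By (K3), $\IE\,\mathrm{Var}(W(s)\mid\cF^n_{t_0})=O(1/\nu)$ uniformly, and $\|W\|_\infty=O_P(1)$. For $t\in[2h,T-4h]$ let $\tilde g(t)$ be a measurable version of $\IE(\cA_{\epsilon h}(\bar vW)(t)\mid\cF^n_{t-2h})$, and let $\tilde g(t)=0$ otherwise. This is the approximant required in (NF). So Theorem \ref{thm:fixed} applies.

Finally we exchange the normalizations. We have $\nu^2h\hat\sigma^2=B_n^\circ+o_P(1)$ by Lemma \ref{lem:exp}. Next, $\nu\sqrt h\hat A=O_P(h^{-1/2})$, and $A_n^\circ/(\nu h)$ differs from $\hat A$ by a factor $1+O_P(\sqrt{\log n/\nu})$. The resulting error is $O_P(\sqrt{\log n/(\nu h)})=o_P(1)$. Lastly,
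$$\nu\sqrt h\,\big|D(h)-\|\cK_h(c_n\Delta_n)\|_w^2\big|=\nu\sqrt h\,O_P(\nu^{-1}+c_n\nu^{-1/2})=O_P(h^{1/4}).\qedhere$$
\end{proof}

Besides the independence of the estimators, this dispenses with their mean squared error bound, with (BM), with most of (WC), with the condition $\sqrt h\log n\to0$, and with the differentiability of $\Delta_n$.

\section{Proofs}\label{sec:proofs}

\subsection{Prerequisites}\label{sec:pre}

\textbf{Localization.} We use the network only through two facts: $N$ is a counting process with intensity $\alpha_0Y$, and $Y(t;\cdot)$ satisfies (E). Compose $Y(t;\cdot)$ and $\alpha(\cdot,t)$ with the projections onto the balls in (E) and (M). This makes the Lipschitz bounds global, and it changes the statistics only on an event of vanishing probability that does not depend on $h$.

Fix $R\ge1$, and let $J(t)$ indicate that the inequalities defining $\Omega_{n,R}$ hold at time $t$. This process is predictable. Enlarge the filtration by an independent unit-rate Poisson random measure on $[0,T]\times[0,\infty)$, and let $N^\circ$ count its points below the graph of $\nu\alpha_0$. Replace $N$, $Y(\cdot;\beta)$ and $\Lambda$ by
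$$\int_0^\cdot J\,dN+\int_0^\cdot(1-J)\,dN^\circ,\qquad JY(\cdot;\beta)+(1-J)\nu,\qquad J\Lambda,$$
and keep $\alpha_0$, $\alpha$ and the estimators. The new counting process has intensity $\alpha_0$ times the new exposure. Nothing changes on $\Omega_{n,R}$, and the inequalities defining this event now hold surely. We call the result the \emph{bounded model}.

By (E), an $o_P$ or $O_P$ statement holds in the original model as soon as it holds in the bounded model for every $R$. In the bounded model,
$$v\le C,\qquad|\Delta\xi|\le C\nu^{-1/2},\qquad|\ell_u-\ell_{u'}|\le C|u-u'|,\qquad|\eta_u-\eta_{u'}|\le L_\alpha|u-u'|,$$
and $\ell_0=\eta_0=0$.

\textbf{Standard facts.} All martingales below start at zero.
\begin{enumerate}
\item[(F1)] If a martingale $X$ has $\langle X\rangle_T\le\sigma^2$ and $|\Delta X|\le b$, then $\IP(|X_T|\ge x)\le2\exp(-x^2/(2\sigma^2+2bx))$ (van de Geer, 1995, Lemma 2.1). Hence $\|X_T\|_{L^p}\le C_p(\sigma+b)$.
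\item[(F2)] Let $X_n$ be square integrable vector martingales. If $\langle X_n\rangle_T$ tends in probability to a constant matrix $\Sigma$, and the compensator of $\sum_{t\le T}|\Delta X_n(t)|^4$ tends to zero in probability, then $X_n(T)\dto\cN(0,\Sigma)$. This is Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1).
\item[(F3)] If $X$ is a continuous process on $\IR^{q'}$ with $\|X(\theta)-X(\theta')\|_{L^p}\le L|\theta-\theta'|$ for some $p>q'$, then $\IE\sup_{|\theta-\theta_0|\le r}|X(\theta)-X(\theta_0)|\le C_{p,q'}Lr$ (Revuz and Yor, 1999, Theorem I.2.1).
\item[(F4)] Square integrable vector martingales are tight in the Skorokhod space if the traces of their predictable covariations are tight with continuous limits (Jacod and Shiryaev, 2003, Theorem VI.4.13).
\item[(F5)] For a continuous local martingale $X$, let $I_0=1$ and $I_k=\int_0^\cdot I_{k-1}\,dX$. Almost surely, $\exp(zX_T-z^2\langle X\rangle_T/2)=\sum_kz^kI_k(T)$ for all complex $z$ (Revuz and Yor, 1999, Proposition IV.3.8).
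\item[(F6)] If $\IE|\sum_{l'<j\le l}X_j|^4\le(\sum_{l'<j\le l}a_j)^2$ for all $l'<l$, with $a_j\ge0$, then $\IE\max_l|\sum_{j\le l}X_j|^4\le C(\sum_ja_j)^2$ with an absolute constant $C$ (M\'oricz, 1976, Theorem 1).
\item[(F7)] Let $X_n(u)=o_P(1)$ for each fixed $u$ in a Euclidean space, and let $X_n$ be Lipschitz with constant $O_P(1)$. Then $X_n(\hat u_n)=o_P(1)$ for every $\hat u_n=O_P(1)$. This follows by covering a ball with a finite net.
\end{enumerate}

\textbf{Kernel bounds.} We work in the bounded model with admissible $h'\le h$. For large $n$, $F_h$ vanishes outside $[0,T]^2$, and
$$0\le F_h(r,s)\le Ch^{-1}\Ind(|r-s|\le2h),\qquad\|\cK_hg\|_w\le C\|g\|_2 .$$
Thus $\|k_{h,r}\|_2\le C$, $\|k_{h,r}\|_\infty\le Ch^{-1/2}$ and $|b_{h,h'}|\le C\sqrt{h'/h}$. Let
$$\varpi(\epsilon):=\sqrt\epsilon+\sup_{|x|\le\epsilon}\|K(\cdot+x)-K\|_1,$$
which tends to zero with $\epsilon$. For $|x|\le\epsilon h$ and $\epsilon\le1$ we have $|F_h(r+x,s)-F_h(r,s)|\le Ch^{-1}\varpi(\epsilon)$. The indicators in $k_{h,r+x}$ and $k_{h,r}$ differ on an interval of length $|x|$. Hence $\|k_{h,r+x}-k_{h,r}\|_2\le C\varpi(\epsilon)$. By (F1) and H\"older's inequality, both $Q=H_{h'}$ and $Q=P_{h,h'}$ satisfy
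\begin{gather}
\sup_r\|Q(r)\|_{L^p}\le C_p\quad\text{for all }p<\infty,\label{eq:mom}\\
\sup_r\sup_{|x|\le\epsilon h'}\|Q(r+x)-Q(r)\|_{L^2}\le C\big(\varpi(\epsilon)+(\nu h')^{-1/2}\big).\label{eq:shift}
\end{gather}

With $z=(r-s)/h$ we have $hF_h(r,s)=\int K(x)K(x-z)w(r-hx)\,dx$. Therefore
\begin{equation}\label{eq:Fapprox}
|hF_h(r,s)-w(r)\kappa(z)|\le\varsigma_h(r):=\|K\|_\infty\int K(x)|w(r-hx)-w(r)|\,dx,
\end{equation}
and $\|\varsigma_h\|_1\to0$ by continuity of translation in $L^1$. If $\sup_{|x|\le2h}\|v(\cdot+x)-v\|_1\to0$, surely or in probability, it follows that in the same sense
\begin{equation}\label{eq:bapprox}
\big\|b_{h,h}-\tfrac12\|\kappa\|_2^2\,w^2v\big\|_1\to0 .
\end{equation}

\subsection{Details for the Proof of Theorem \ref{thm:main}}

The following inequality controls the dependence between a martingale and its random normalization. Its constant does not depend on the dimension $m$.

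\begin{proposition}\label{prop:dim}
Let $U=(U_1,\dots,U_m)$ be a continuous martingale with $U(0)=0$ and
$$c^\top(\langle U\rangle_t-\langle U\rangle_s)c\le L|c|^2(t-s)\qquad\text{for all }c\in\IR^m,\ s<t .$$
Let $B_1,\dots,B_m$ be arbitrary random variables on the same space with $1/L\le B_j\le L$ and $\sum_j|B_{j+1}-B_j|\le L$. Then, for all $x_1,\dots,x_m\in[-a,a]$,
$$\sum_{j=1}^m\Big|\IE\exp\Big(\frac{ix_jU_j(T)}{\sqrt{B_j}}+\frac{x_j^2\langle U_j\rangle_T}{2B_j}\Big)-1\Big|^2\le C(a,L,T).$$
\end{proposition}

\begin{proof}
Here constants depend only on $L$ and $T$. The hypothesis implies $\langle\int f\cdot dU\rangle_t\le L\int_0^t|f|^2ds$ for predictable vector processes $f$. The inequalities of Burkholder--Davis--Gundy and Minkowski then give
\begin{equation}\label{eq:bdg}
\Big\|\int_0^tf\cdot dU\Big\|_{L^4}^2\le C_1\sum_j\int_0^t\|f_j(s)\|_{L^4}^2\,ds .
\end{equation}
Let $I_{j,k}$ be the iterated integrals of $U_j$ from (F5). By induction, $\|I_{j,k}(t)\|_{L^4}^2\le(C_1t)^k/k!$. For a unit vector $c$ and $k\ge1$, another application of \eqref{eq:bdg} yields
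$$\Big\|\sum_{l'<j\le l}c_jI_{j,k}(T)\Big\|_{L^4}^2\le\frac{(C_1T)^k}{k!}\sum_{l'<j\le l}c_j^2 .$$
By (F6),
$$\IE\max_l\Big|\sum_{j\le l}c_jI_{j,k}(T)\Big|\le\frac{C^k}{\sqrt{k!}} .$$
The sequence $j\mapsto B_j^{-k/2}$ has supremum and total variation at most $C^k$. Summation by parts gives
$$\Big|\sum_jc_jB_j^{-k/2}I_{j,k}(T)\Big|\le2C^k\max_l\Big|\sum_{j\le l}c_jI_{j,k}(T)\Big| .$$
Take expectations and then the supremum over $c$. This shows that the vector with entries $\mu_{j,k}:=\IE[B_j^{-k/2}I_{j,k}(T)]$, $j\le m$, has Euclidean norm at most $C_2^k/\sqrt{k!}$.

Now use (F5) with the random value $z=ix_j/\sqrt{B_j}$. The $j$-th expectation in the statement, minus one, equals $\sum_{k\ge1}(ix_j)^k\mu_{j,k}$; the moment bounds justify the interchange of sum and expectation. By Minkowski's inequality, these numbers form a vector of norm at most $\sum_{k\ge1}(aC_2)^k/\sqrt{k!}<\infty$.
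\end{proof}

\subsection{Supporting Lemmas}

Assumptions (KW), (M), (E) and (P) are in force, and all bandwidths are admissible.

\begin{lemma}\label{lem:var}
In the bounded model, $1/C\le B(h)\le C$ for large $n$. For separated $h_1,\dots,h_m$,
$$\sum_{j<m}|B(h_{j+1})-B(h_j)|\le C+o(1),$$
where $C$ does not depend on $m$ and the $o(1)$ term is deterministic.
\end{lemma}

\begin{lemma}\label{lem:dec}
Let $h'\le h$ and let $g_n$ be free of feedback at $h'$. Then $\int H_{h'}g_n=o_P(1)$ and $\int P_{h,h'}g_n=o_P(1)$.
\end{lemma}

\begin{lemma}\label{lem:exp}
The variables $B(h)$ and $1/B(h)$ are $O_P(1)$, and
\begin{align}
\nu^2h\,\hat\sigma(h)^2&=B(h)+o_P(1),\label{eq:sig}\\
\nu\sqrt h\,\big(T_n(h)-\hat A(h)-D(h)\big)&=U_h(T)-2\Gamma_h+o_P(1).\label{eq:num}
\end{align}
Consequently \eqref{eq:exp} holds.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Let $f:=wv$, so that $0\le f\le C$ and $\int f\ge1/C$. Apply \eqref{eq:Fapprox} once as stated and once with $r$ and $s$ exchanged. Together with Plancherel's theorem this gives
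$$B(h)=2\iint\frac1h\kappa^2\Big(\frac{r-s}h\Big)f(r)f(s)\,dr\,ds+o(1)=\frac1\pi\int_\IR\varphi(h\omega)|\hat f(\omega)|^2d\omega+o(1).$$
Here $\varphi$ and $\hat f$ are the Fourier transforms of $\kappa^2$ and $f$, and the $o(1)$ term is deterministic. The upper bound on $B(h)$ is immediate.

The function $\kappa$ is continuous and $\kappa(0)>0$, so $\kappa^2\ge c$ on $[-c,c]$ for some $c>0$. Split $[0,T]$ into $\lceil T/(ch)\rceil$ intervals $I$ of length at most $ch$. The double integral is at least $ch^{-1}\sum_I(\int_If)^2\ge c'(\int f)^2$, by the Cauchy--Schwarz inequality. This is the lower bound.

The function $\varphi$ is continuous, vanishes at infinity and satisfies $|\varphi|\le\varphi(0)$. Fix $L>1$. For large $n$ and every $\omega$, the decreasing sequence $|h_j\omega|$ has at most one term in $[1/L,L]$. Therefore
$$\sum_{j<m}|\varphi(h_{j+1}\omega)-\varphi(h_j\omega)|\le4\varphi(0)+2m\Big(\sup_{|x|>L}|\varphi(x)|+\sup_{|x|<1/L}|\varphi(x)-\varphi(0)|\Big).$$
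The second term tends to zero as $L\to\infty$. Integrating against $|\hat f|^2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dec}]
Let $Q$ be $H_{h'}$ or $P_{h,h'}$. We may replace $Q$ by its version in the bounded model, while keeping $g=g_n$ and its approximants unchanged. The variable $Q(r)$ is $\cF_r$-measurable. For fixed $r$, it is almost surely the terminal value of one of the martingales
$$\int_0^tk_{h',r}\,d\xi,\qquad\int_0^tk_{h,r}\,d\xi\int_0^tk_{h',r}\,d\xi-\int_0^tk_{h,r}k_{h',r}v\,ds .$$
Both vanish for $t\le r-2h'$. Hence
\begin{equation}\label{eq:md}
\IE\big(Q(r)\mid\cF_{r-2h'}\big)=0 .
\end{equation}
Fix $\epsilon\in(0,1)$, write $\cA=\cA_{\epsilon h'}$, and let $\tilde g$ be the corresponding approximant. Then $\|\tilde g\|_2=O_P(1)$. With $E:=\{t:|\tilde g(t)|>h'^{-1/4}\}$,
$$\int Qg=\int Q(g-\cA g)+\int Q(\cA g-\tilde g)+\int_EQ\tilde g+\int_{E^c}Q\tilde g .$$
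The first term equals $\int(Q-\cA^*Q)g$, where $\cA^*Q(s)$ is the average of $Q$ over $[s,s+\epsilon h']$. By \eqref{eq:shift},
$$\IE\int_0^T(Q-\cA^*Q)^2\le C\varpi(\epsilon)^2+o(1).$$
The second term is $o_P(1)$ by the choice of $\tilde g$. The set $E$ has measure $|E|\le h'^{1/2}\|\tilde g\|_2^2$, so the third term is at most $\|Q\|_4|E|^{1/4}\|\tilde g\|_2=o_P(1)$.

In the fourth term, the values of $Q\tilde g\Ind_{E^c}$ at two times more than $2h'$ apart are orthogonal in $L^2(\IP)$, by \eqref{eq:md}. Its second moment is therefore at most $Ch'\cdot h'^{-1/2}\to0$. Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exp}]
We work in the bounded model. The first claim follows from Lemma \ref{lem:var}. Uniformly in $t$,
\begin{equation}\label{eq:ratio}
Y/\hat Y=1-\nu^{-1/2}\ell_{\hat u}+\nu^{-1}\varrho,\qquad\|\ell_{\hat u}\|_\infty+\|\varrho\|_\infty=O_P(1).
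\end{equation}

\emph{The variance.} The optional variation of $\xi$ is $d[\xi]=\nu\,dN/Y^2$. The martingale $\zeta:=[\xi]-\int_0^\cdot v$ has $d\langle\zeta\rangle\le C\nu^{-1}dt$. Let $\hat b(r):=\int k_{h,r}^2\,d[\xi]$, which is predictable. Then
$$\IE\big(\hat b(r)-b_{h,h}(r)\big)^2\le\frac C\nu\int k_{h,r}^4\,ds\le\frac C{\nu h},\qquad\IE\Big(\int\hat b\,d\zeta\Big)^2\le\frac C\nu .$$
Hence $4\int\hat b\,d[\xi]=B(h)+o_P(1)$. By \eqref{eq:ratio}, $\nu^2h\hat\sigma^2$ equals $4\int\hat b\,d[\xi]$ up to a factor $1+O_P(\nu^{-1/2})$. This proves \eqref{eq:sig}.

\emph{Decomposition of the statistic.} Write $\cK=\cK_h$. Since $dN/Y=\alpha_0\,dt+\nu^{-1/2}d\xi$, equation \eqref{eq:ratio} gives
$$\nu\sqrt h\,T_n(h)=\sqrt h\,\|I_1+I_2+I_3+I_4\|_w^2,$$
where
\begin{align*}
I_1&:=\cK(d\xi), & I_2&:=\sqrt\nu\,\cK\big(\alpha_0-\alpha(\hat\theta_n,\cdot)\big),\\
I_3&:=-\cK(\alpha_0\ell_{\hat u}), & I_4&:=\nu^{-1/2}\cK\big(\varrho\,dN/Y-\ell_{\hat u}\,d\xi\big).
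\end{align*}
We have $\IE\|I_1\|_w^2\le C/h$. Also $\sqrt h\|I_2\|_w=O_P(\sqrt{\nu h}\,r_n)=o_P(1)$ and $\|I_3\|_w=O_P(1)$.

We claim that $\|I_4\|_w=o_P(1)$. First, $\|\cK(dN/Y)\|_w\le C+\nu^{-1/2}\|I_1\|_w=O_P(1)$. As $K\ge0$, this handles the part with $\varrho$. For fixed $u$, the variable $\nu^{-1/2}\|\cK(\ell_u\,d\xi)\|_w$ has second moment $O(1/(\nu h))$. It is Lipschitz in $u$ with constant $C\|\cK(dN/Y+\alpha_0\,dt)\|_w=O_P(1)$. The claim follows from (F7).

By the Cauchy--Schwarz inequality, these bounds give
$$\nu\sqrt h\,T_n(h)=\sqrt h\|I_1\|_w^2+\nu\sqrt h\,D(h)+2\sqrt h\,(I_1,I_2+I_3)_w+o_P(1).$$

\emph{The square.} Splitting the double integral at the diagonal, we get
$$\sqrt h\|I_1\|_w^2=\sqrt h\iint F_h\,d\xi\,d\xi=U_h(T)+\sqrt h\int F_h(r,r)\,d[\xi](r).$$
The last term is $O_P(h^{-1/2})$, and it equals $\nu\sqrt h\hat A$ up to a factor $1+O_P(\nu^{-1/2})$. The difference is $O_P((\nu h)^{-1/2})=o_P(1)$.

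\emph{The cross terms.} For $g\in L^2[0,T]$, Fubini's theorem gives pathwise
$$\sqrt h\,(I_1,\cK g)_w=\int H_hg\,dr+\Xi(g),\qquad\Xi(g):=\sqrt h\int\Big(\int_0^sF_h(r,s)g(r)\,dr\Big)d\xi(s).$$
This identity shows that $|\Xi(g)|\le C(\sqrt h\|I_1\|_w+\|H_h\|_2)\|g\|_2$, and the first factor is $O_P(1)$. If $g$ is predictable, then $\Xi(g)$ is a martingale integral, and $\IE\,\Xi(g)^2\le Ch\,\IE\|g\|_2^2$. Apply this to $g=\alpha_0\ell_u+\eta_{u'}$ for fixed $u,u'$. Then (F7) gives $\Xi(\hat g)=o_P(1)$, that is,
$$\sqrt h\,(I_1,\cK\hat g)_w=\Gamma_h+o_P(1).$$
If $g$ is $\cF_0$-measurable, then $(I_1,\cK g)_w=\int f_g\,d\xi$ with the predictable integrand $f_g(s):=\int F_h(r,s)g(r)\,dr$. It satisfies $\|f_g\|_2\le C\|g\|_2$ and $\|f_g\|_\infty\le Ch^{-1/2}\|g\|_2$. If $\|g\|_2\le L$ surely, then (F1) and $\nu h\to\infty$ give
\begin{equation}\label{eq:lin}
\|(I_1,\cK g)_w\|_{L^p}\le C_pL .
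\end{equation}
In particular $\sqrt{\nu h}\,(I_1,\cK\delta_n)_w=O_P(\sqrt{\nu h}\,r_n)=o_P(1)$.

In case (i) of (P), we have $I_2+I_3=\sqrt\nu\,\cK\delta_n-\cK\hat g$, and \eqref{eq:num} follows. In case (ii) there is the additional term $2\sqrt{\nu h}\,X(\hat\theta_n)$, where
$$X(\theta):=\big(I_1,\cK(\alpha(\theta_0,\cdot)-\alpha(\theta,\cdot))\big)_w .$$
The process $X$ is continuous. By \eqref{eq:lin} and (M), $\|X(\theta)-X(\theta')\|_{L^p}\le C_p|\theta-\theta'|$ for all $p$. So (F3) gives $X(\hat\theta_n)=O_P(r_n)$, and the additional term is $o_P(1)$. This proves \eqref{eq:num}.

Since $U_h(T)$ and $\Gamma_h$ are $O_P(1)$, dividing \eqref{eq:num} by the square root of \eqref{eq:sig} gives \eqref{eq:exp}.
\end{proof}

\section*{References}
\small

Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.

Boschi, M. and Wit, E. C. (2024). Goodness of fit of relational event models. arXiv:2407.08599.

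Butts, C. T. (2008). A relational event framework for social action. \emph{Sociol. Methodol.} 38, 155--200.

Can, S. U., Khmaladze, E. V. and Laeven, R. J. A. (2026). Goodness-of-fit testing for point processes in large populations. arXiv:2605.15814.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14, 1--16.

H\"ardle, W. and Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. \emph{Ann. Statist.} 21, 1926--1947.

Horowitz, J. L. and Spokoiny, V. G. (2001). An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. \emph{Econometrica} 69, 599--631.

Jacod, J. and Shiryaev, A. N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

Kreiss, A. (2021). Correlation bounds, mixing and $m$-dependence under random time-varying network distances with an application to Cox-processes. \emph{Bernoulli} 27, 1666--1694.

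Kreiss, A., Mammen, E. and Polonik, W. (2024). Testing for global covariate effects in dynamic interaction event networks. \emph{J. Bus. Econom. Statist.} 42, 457--468. Numbering refers to arXiv:2103.14668.

Lembo, M., Juozaitien\.{e}, R., Vinciotti, V. and Wit, E. C. (2024). Relational event models with global covariates. arXiv:2406.09055.

M\'oricz, F. (1976). Moment inequalities and the strong laws of large numbers. \emph{Z. Wahrsch. verw. Gebiete} 35, 299--314.

Perry, P. O. and Wolfe, P. J. (2013). Point process modelling for directed interaction networks. \emph{J. R. Stat. Soc. Ser. B} 75, 821--849.

R\'enyi, A. (1958). On mixing sequences of sets. \emph{Acta Math. Acad. Sci. Hungar.} 9, 215--228.

Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.

R\"uger, B. (1978). Das maximale Signifikanzniveau des Tests ``Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung f\"uhren''. \emph{Metrika} 25, 171--178.

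van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Ann. Statist.} 23, 1779--1801.

Wang, Q. and Phillips, P. C. B. (2012). A specification test for nonlinear nonstationary models. \emph{Ann. Statist.} 40, 727--758.

Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. \emph{J. Econometrics} 75, 263--289.

\end{document}
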